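# Fermat's principle from local trail marking in a mean-field colony

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that agents who compute no optimal control can collectively find globally fastest routes through a heterogeneous continuum. In our mean-field model, diffusing agents follow the logarithmic gradient of one non-diffusing pheromone, quit at a given rate, and mark only successful trips, while nests and food sites balance their own throughput. At one critical trail-following gain, each foraging cycle is an exact proximal step, in relative Fisher information, for the Monge–Kantorovich problem with travel time as cost. If new marks replace the old ones, or are averaged with them geometrically, the transport becomes optimal from every admissible positive initial field, in any dimension and at fixed noise. The excess cost after $n$ cycles of constant weight is $O(n^{-1/3})$ in convex domains with a Lipschitz or two-layer medium and a Lipschitz initial field. For additive deposition with linear decay in the plane, we prove exact convergence when the quitting rate is small and slowly decreasing, and near-optimality when it is small and fixed. At every other gain, global convergence fails.

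---

Ant colonies store what they have learned about a terrain in the terrain itself [1]. Their trails select the shorter of two bridges [2] and bend at the boundary between a fast and a slow surface, much as light does [3]. Yet an individual responds only to relative differences of pheromone in its immediate neighborhood [4]. Krishnan and Mahadevan [5] combined this sensing rule with a spatially varying walking speed. They proposed that repeated outward and return passes produce least-time geodesics and, more generally, optimal transport. Their agents improve the trail by integrating a co-state equation, which involves the gradient of the slowness, along each path. Two questions remain. Is any such computation needed? And can local rules guarantee the *global* optimum, when descent of the traversal time could end on a locally optimal detour?

Earlier theory addresses parts of these questions. Logarithmic sensing can be derived from optimal control [6,7], although the model of Ref. [7] can stay committed to the longer bridge. On series-parallel graphs, ants that erase their loops find shortest paths [8], whereas ants that mark their whole trace can fail to do so [9]. Slime-mold models reinforce the magnitude of a net current. Their convergence was proved on graphs [10] and conjectured in the continuum [11]. We know of no convergence theorem in the continuum for a pheromone laid in proportion to the *density* of marking agents. Here we prove one for a mean-field model derived from Ref. [5], in which the co-state correction is removed and slow trips are simply more likely to be abandoned.

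***Agents and terminals.*** Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, possibly with obstacles. The slowness $\nu$ is measurable and lies between two positive constants. Nests and food sites, which we call terminals, are described by distinct bounded probability densities $f_+$ and $f_-$. Put $f=f_--f_+$ and $g=f_++f_-$. The admissible pheromone fields form the set

$$\mathcal P=\{\phi>0:\ \log\phi\in H^1(\Omega)\cap L^\infty(\Omega)\}.$$

An agent performs the reflected diffusion with generator

$$\mathcal L=\frac{D}{\nu\phi^\alpha}\,\nabla\!\cdot\!\Big(\frac{\phi^\alpha}{\nu}\nabla\Big),\tag{1}$$

where $\alpha\ge0$ is the trail-following gain. Formally, this is the fast-orientation limit of the active particles of Ref. [5], with turning measured per unit distance (End Matter). The field is frozen during each cycle, which follows three rules.

1. *Outward pass.* An agent leaves a nest and moves according to (1). It quits at rate $D\kappa^2$, where $\kappa>0$. Nests and food sites capture it at rates $D\kappa f_+/(\nu\phi)$ and $D\kappa f_-/(\nu\phi)$.
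2. *Return pass.* An agent captured at a food site receives a load and retraces its path, loops included. It lays $2\kappa D$ units of pheromone per unit load and per unit distance $dt/\nu$ walked. Other agents lay nothing.
3. *Terminals.* Each food site $y$ divides its supply $f_-(y)$ equally among its arrivals. Each nest site $x$ adjusts its launch rate until the load returned to it is $f_+(x)$.

No agent measures a travel time, a direction to a target or a derivative of $\nu$. For an infinite population the rules give the Neumann problem

$$Hu=\frac{2\kappa f_+}{v},\qquad Hv=\frac{2\kappa f_-}{u},\qquad H=-\nabla\!\cdot\!\Big(\frac{\phi^\alpha}{\nu}\nabla\Big)+\kappa^2\nu\phi^\alpha+\kappa g\phi^{\alpha-1}.\tag{2}$$

Here $\nu\phi^\alpha u$ is proportional to the density of outbound agents, and $v(x)$ is the expected load of an agent at $x$. We show in the End Matter that (2) has a positive weak solution, unique up to $(u,v)\mapsto(tu,v/t)$. Alternating the two adjustments of rule 3 reaches it geometrically fast. The deposit and the load-weighted outbound flux are

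$$m=\phi^\alpha uv,\qquad j=\frac m\nu\nabla S,\qquad S=\frac1{2\kappa}\log\frac vu .\tag{3}$$

Let $m_n$ be the deposit produced by $\phi_n$, with parameter $\kappa_n$. Given weights $\eta_n\in(0,1]$, we consider two updates:

$$\phi_{n+1}=\phi_n^{1-\eta_n}m_n^{\eta_n},\tag{4}$$

$$\phi_{n+1}=(1-\eta_n)\phi_n+\eta_nm_n.\tag{5}$$

For $\eta_n=1$, both say that agents follow the marks of the previous cycle. Update (4) averages the perceived intensity $\log\phi$. Update (5) integrates the deposition–decay law of Ref. [5], without pheromone diffusion, over one cycle. All our theorems concern Eqs. (2)–(5). Progress is measured by

$$s_n=\sum_{k<n}\eta_k\kappa_k^2 .$$

***Traversal time.*** Let $\mathcal V$ be the set of Lipschitz functions with $|\nabla V|\le\nu$ a.e., and define

$$d_\nu(x,y)=\max_{V\in\mathcal V}\,[V(y)-V(x)],\qquad W=\max_{V\in\mathcal V}\int fV>0 .$$

For continuous $\nu$, or two uniform media with a flat interface, $d_\nu$ is Fermat's least travel time. By Kantorovich duality [12], $W$ is the least mean travel time over all ways of matching $f_+$ to $f_-$. Fix a maximizer $V$ for $W$. The *transport set* $\mathcal T$ consists of the points $z$ with

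$$d_\nu(x,z)+d_\nu(z,y)=V(y)-V(x)\quad\text{for some }x\in\operatorname{supp}f_+,\ y\in\operatorname{supp}f_- .$$

Each of its points lies on a globally fastest nest-to-food path. In a uniform convex domain these paths are straight, and across a flat interface they obey Snell's law.

Call $j\in L^2$ a *transport flux* if $\int j\cdot\nabla\zeta=\int f\zeta$ for all $\zeta\in H^1$. We measure the quality of $\mu\in\mathcal P$ by the convex functional of mass optimization [13],

$$\mathcal F(\mu)=\min_j\frac12\int\nu\Big(\mu+\frac{|j|^2}{\mu}\Big)=\max_{S\in H^1}\int\Big[fS+\frac\mu2\Big(\nu-\frac{|\nabla S|^2}{\nu}\Big)\Big].\tag{6}$$

The minimum is over transport fluxes. Both extrema are attained when $j=\mu\nabla S/\nu$ is a transport flux. For $\mu=m$ they are attained by the pair in (3). The next statement explains what it means for $\mathcal F$ to approach $W$.

**Proposition.** *We have $\inf_{\mathcal P}\mathcal F=W$. Let $\mu\in\mathcal P$, let $j,S$ attain (6), and put $\Gamma=\mathcal F(\mu)-W$. Then:*

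*(a) $0\le\int\nu|j|-W\le\Gamma$ and $\int\nu\big|\mu-|j|\big|\le2\sqrt{\Gamma\mathcal F(\mu)}$.*

*(b) $\int(\mu/\nu)\big(|\nabla S-\nabla V|^2+\nu^2-|\nabla V|^2\big)=2\Gamma$.*

*(c) $\int_K\mu\le C_K\Gamma$ for each compact $K\subset\overline\Omega\setminus\mathcal T$, with $C_K$ independent of $\mu$.*

Thus, as $\Gamma\to0$, the flux becomes optimal, its direction becomes that of the eikonal rays, and the marks vanish away from the fastest paths.

***Trail optimization.*** To see why $\alpha=1$ is special, suppose formally that a field reproduces itself, so that $uv=1$. Then $u=e^{-\kappa S}$ and $v=e^{\kappa S}$, and (2) becomes

$$\nabla\!\cdot\!\Big(\frac\phi\nu\nabla S\Big)=f_+-f_-,\qquad|\nabla S|=\nu .$$

These are the Monge–Kantorovich equations. Neither $D$ nor $\kappa$ appears, because trail following has cancelled the blurring caused by noise. To control the dynamics, define the nonnegative divergence $\mathcal D_\kappa=\mathcal I+\kappa\mathcal B$, where

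$$\mathcal I(\mu|\phi)=\frac18\int\frac\mu\nu\Big|\nabla\log\frac\mu\phi\Big|^2,\qquad\mathcal B(\mu|\phi)=\frac12\int g\Big(\frac\mu\phi-1-\log\frac\mu\phi\Big).$$

The first term is a relative Fisher information, and the second is supported on the terminals.

**Theorem 1.** *Let $\alpha=1$ and fix any $\kappa>0$. The deposit $m$ produced by $\phi\in\mathcal P$ satisfies, for every $\mu\in\mathcal P$,*

$$\kappa^2[\mathcal F(m)-\mathcal F(\mu)]+\mathcal D_\kappa(m|\phi)\le\mathcal D_\kappa(\mu|\phi)-\mathcal D_\kappa(\mu|m).\tag{7}$$

*In particular, $m$ minimizes $\kappa^2\mathcal F+\mathcal D_\kappa(\cdot|\phi)$. Under update (4), for all $\phi_0,\mu\in\mathcal P$,*

$$\mathcal F(m_n)\le\mathcal F(\mu)+\frac{\mathcal D_\kappa(\mu|\phi_0)}{s_{n+1}}.\tag{8}$$

*Hence $\mathcal F(m_n)\to W$ whenever $\sum\eta_n=\infty$.*

*Suppose also that $\Omega$ is convex, that $\phi_0$ is Lipschitz, and that $\nu$ is either Lipschitz or constant on each side of a hyperplane. Then*

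$$\mathcal F(m_n)-W\le C(1+\kappa)\,s_{n+1}^{-1/3},\tag{9}$$

*where $C$ depends only on $\Omega,\nu,f_\pm,\phi_0$.*

The initial field may favor the wrong side of an obstacle by any finite factor, and the colony still abandons that route.

***Linear deposition and decay.*** Under (5), the effective step size varies in space with the ratio $m/\phi$, and the proof of (8) no longer applies. We recover convergence by showing that this ratio is spatially constant up to $O(\kappa^2)$ when agents rarely quit.

**Theorem 2.** *Let $d=2$, $\alpha=1$ and $\phi_0\in\mathcal P$, and use update (5). Then $\mathcal F(m_n)\le\mathcal F(\phi_n)$, and $\mathcal F(\phi_n)$ is nonincreasing. There are $c>0$ and a nonincreasing function $E$ with $E(s)\to0$ as $s\to\infty$, both depending only on $\Omega,\nu,f_\pm,\phi_0$, with the following property. If $(\kappa_k)$ is nonincreasing, $n\ge1$, and $\kappa_k\le e^{-c(1+s_k)}$ for all $k<n$, then*

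$$\mathcal F(\phi_n)-W\le E(s_n).\tag{10}$$

*In particular:*

*(i) If $\eta_n$ is constant and $\kappa_n^2=\kappa_0^2/(n+1)$ with $\kappa_0$ small enough, then $\mathcal F(\phi_n)\to W$.*

*(ii) If $\kappa_n=\kappa<e^{-c}$ and $\sum\eta_n=\infty$, then $\lim\mathcal F(\phi_n)-W\le E(c^{-1}\log\kappa^{-1}-1)$. This bound tends to zero with $\kappa$, however slowly the pheromone decays.*

***The critical gain.*** The simulations of Ref. [5] show diffuse wandering at low gain and reinforced detours at high gain. In the present model, global convergence singles out one value.

**Theorem 3.** *Let $d=2$ and $\eta_n=1$, and fix $\kappa>0$.*

*(i) If $0\le\alpha<1$, then for all data and all $\phi_0\in\mathcal P$ there is $c>0$ such that, for infinitely many $n$, $\int_K\phi_n\ge c|K|^2\int_\Omega\phi_n$ for every measurable $K\subset\Omega$. Hence $\mathcal F(m_n)\not\to W$ whenever $\mathcal T\ne\overline\Omega$.*

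*(ii) If $\alpha>1$, there are densities $f_\pm$ on the unit square with $\nu=1$, and a stationary field in $\mathcal P$, whose flux satisfies $\int|j|>W$.*

***Discussion.*** The expected load $v$ plays the role of the value function in Ref. [5], but nobody evaluates it. It enters the deposit only because unsuccessful agents leave no marks.

Several ingredients are known. Exponential weighting of walks by their cost underlies randomized shortest paths [14]. System (2) is a Schrödinger system, and the link between such systems and Fisher information is established [15]. Removing entropic bias by repeatedly resetting the reference law appears in stochastic control [16] and in computational transport [17]. The passage from (7) to (8) follows the Bregman proximal argument [18]. The schemes of Refs. [16,17] store a policy or a full coupling. What is new here is that one scalar density, which records no direction of travel, is sufficient memory, and that logarithmic trail following reads it out exactly.

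The results assume an infinite population, diffusive motion, a non-diffusing pheromone, the stated capture rates, and terminals that equilibrate within each cycle. We have not proved exact convergence under update (5) at fixed $\kappa$. That question, and the effects of pheromone diffusion and finite colony size, remain open.

## End Matter

Throughout, $a=1/\nu$, $\psi=\log\phi$ and $\ell=\log(uv)$. Suprema and infima of functions are essential, and $\operatorname{osc}=\sup-\inf$.

### Hydrodynamic description of a cycle

*Origin of the model.* The next two paragraphs motivate (1)–(3) and are not used in the proofs. Let $e=(\cos\theta,\sin\theta)$ and $e^\perp=\partial_\theta e$. With the steering law $(\beta/\nu)\nabla\psi\cdot e^\perp$, the particle of Ref. [5] has generator

$$a\,[e\cdot\nabla+\alpha(\nabla\psi\cdot e^\perp)\partial_\theta]+(D_\theta/\varepsilon_\theta)\partial_\theta^2,\qquad\alpha=\beta/\varepsilon_\theta .$$

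Applying it to $\zeta+(\varepsilon_\theta/D_\theta)\,a\,e\cdot\nabla\zeta$ and averaging over $\theta$ gives $\mathcal L\zeta$, with $D=\varepsilon_\theta/(2D_\theta)$.

If nests launch agents at rate $Af_+$, the outbound density is $\nu\phi^\alpha u/(2\kappa D)$, where $Hu=2\kappa Af_+$. Food sites receive agents at rate $f_-\phi^{\alpha-1}u/2$, so each load is $b=2\phi^{1-\alpha}/u$. The expected load solves the backward equation $Hv=\kappa f_-\phi^{\alpha-1}b$, and the nest rule is $Av=1$. This gives (2). Weighting the outbound density by $v$ gives (3).

**Lemma 1.** *For $\phi\in\mathcal P$, system (2) has a weak solution with $u,v\in\mathcal P$, unique up to $(tu,v/t)$. Solving its two equations alternately converges geometrically in the oscillation of the logarithms.*

*Proof.* There is $\delta>0$, depending on $H$, such that

$$\delta\int h\le H^{-1}h\le\delta^{-1}\|h\|_\infty\qquad(0\le h\in L^\infty).$$

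The upper bound is the maximum principle. For the lower bound, testing with $1$ shows that $\int H^{-1}h$ is comparable to $\int h$. We then use the weak Harnack inequality $\int z\le C\inf z$ for nonnegative supersolutions [19]. It holds on all of $\Omega$ by bi-Lipschitz flattening, even reflection and a finite chain of balls.

We follow the contraction approach to matrix scaling [20]. On $L^\infty$, set $T_\pm y=\log H^{-1}(2\kappa f_\pm e^{-y})$. Let $u=e^{T_+y}$ and $v=e^{T_-T_+y}$. Then $\sup v\le C/\inf u$, and Jensen's and Harnack's inequalities give

$$\inf v\ge2\kappa\delta\int\frac{f_-}u\ge\frac{2\kappa\delta}{\int f_-u}\ge\frac{1}{C\inf u}.$$

So $T_-T_+$ maps $L^\infty$ into a fixed convex set $\{\operatorname{osc}y\le R\}$.

The derivative of $-T_\pm$ at $y$ is the averaging operator

$$z\mapsto\frac{H^{-1}(f_\pm e^{-y}z)}{H^{-1}(f_\pm e^{-y})}.$$

It does not increase oscillation. If $\operatorname{osc}y\le R$ and $z\ge0$, its value is at least $\delta'\int f_\pm z$ for a fixed $\delta'>0$, so it contracts oscillation by $1-\delta'$. Hence $T_-T_+$ is a strict contraction of $\{\operatorname{osc}y\le R\}$ modulo constants.

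Its fixed point gives $Hu=2\kappa f_+/v$ and $tHv=2\kappa f_-/u$ for some $t>0$. Testing with $v$ and $u$, and using the symmetry of $H$, gives $t=1$. ∎

In particular $m\in\mathcal P$, so both updates are defined for all $n$.

*Two identities.* Let $\zeta\in H^1\cap L^\infty$. Test the equations in (2) with $v\zeta$ and $u\zeta$ and subtract. Since $u\nabla v-v\nabla u=2\kappa uv\nabla S$, we get

$$\int am\nabla S\cdot\nabla\zeta=\int f\zeta.\tag{A.1}$$

Thus the pair in (3) attains $\mathcal F(m)$.

Next put $p=\log u$ and test the first equation with $\zeta/(\phi^\alpha u)$:

$$\int a\big[\nabla p\cdot\nabla\zeta-\zeta(\alpha\nabla\psi\cdot\nabla p+|\nabla p|^2)\big]+\int\Big(\kappa^2\nu+\frac{\kappa g}\phi\Big)\zeta=2\kappa\int\frac{f_+\zeta}{m}.$$

The same identity holds for $\log v$ with $f_-$. Average the two, using $\log u=\ell/2-\kappa S$, $\log v=\ell/2+\kappa S$ and $\log m=\alpha\psi+\ell$. This gives

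$$\frac12\int a\nabla\ell\cdot\nabla\zeta+\int(P-Q)\zeta=0,\tag{A.2}$$

where $P$ and $Q$ are the nonnegative integrable functions

$$P=\frac{\alpha^2a}4|\nabla\psi|^2+\frac{\kappa g}\phi+\kappa^2\nu,\qquad Q=\frac a4|\nabla\log m|^2+\frac{\kappa g}m+\kappa^2a|\nabla S|^2 .$$

Conversely, (A.1) and (A.2), the latter with $m\zeta$ in place of $\zeta$, are multiples of the difference and the sum of the equations tested with $v\zeta$ and $u\zeta$. Together they are therefore equivalent to (2).

### Eikonal geometry of nearly optimal trails

*Proof of the Proposition.* Every transport flux satisfies $\int\nu|j|\ge\int j\cdot\nabla V=W$, so $\mathcal F\ge W$.

Let $W'$ be the infimum of $\int\nu|j|$ over transport fluxes. These fluxes form an affine space $j_0+N$, where $N$ is the orthogonal complement in $L^2$ of the closed subspace $\nabla H^1$. The Hahn–Banach theorem in $L^1(\nu\,dx)$ gives a field $\xi$ with $|\xi|\le\nu$, $\xi\perp N$ and $\int\xi\cdot j_0=W'$. Then $\xi$ is the gradient of an element of $\mathcal V$, so $W'=W$.

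Given a transport flux $j$ and $\varepsilon>0$, approximate $|j|+\varepsilon$ in $L^2$ and a.e. by Lipschitz functions $\mu\ge\varepsilon$. Dominated convergence in (6) gives $\inf\mathcal F\le\int\nu(|j|+\varepsilon)$. Hence $\inf\mathcal F=W$.

Part (a) follows from the identity

$$\mathcal F(\mu)=\int\nu|j|+\frac12\int\frac{\nu(\mu-|j|)^2}{\mu},$$

the Cauchy–Schwarz inequality and $\int\nu\mu\le2\mathcal F(\mu)$. For (b), expand the square and use $\int a\mu\nabla S\cdot\nabla V=W$. This computation applies to every maximizer $V$.

For (c), note that $\mathcal V$ is closed under maxima, minima and uniform limits. It therefore contains

$$V^+(z)=\min_{x\in\operatorname{supp}f_+}[V(x)+d_\nu(x,z)],\qquad V^-(z)=\max_{y\in\operatorname{supp}f_-}[V(y)-d_\nu(z,y)].$$

We have $V^-\le V\le V^+$, $V^\pm=V$ on $\operatorname{supp}f_\pm$, and $\mathcal T=\{V^+=V^-\}$. For $z\notin\mathcal T$, choose $t$ with $V^-(z)<t<V^+(z)$ and set $\tilde V=\max(V^-,\min(V^+,t))$. Since $V^-\le\tilde V\le V^+$, we have $\int f\tilde V\ge W$. So $\tilde V$ is a maximizer, and it is constant on a neighborhood $U$ of $z$. Applying (b) to $\tilde V$ gives $\int_U\nu\mu\le2\Gamma$. Finitely many such neighborhoods cover $K$. ∎

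### Lyapunov convergence to optimal transport

*Proof of Theorem 1.* Write $\mathcal D=\mathcal D_\kappa$. Since $\alpha=1$, we have $\ell=\log(m/\phi)$ and

$$\Big|\nabla\log\frac\mu\phi\Big|^2-\Big|\nabla\log\frac\mu m\Big|^2=2\nabla\log\mu\cdot\nabla\ell+|\nabla\psi|^2-|\nabla\log m|^2 .$$

One half of (A.2), with $\zeta=\mu$, therefore reads

$$\mathcal D(\mu|\phi)-\mathcal D(\mu|m)+\frac{\kappa^2}2\int\mu\,(\nu-a|\nabla S|^2)=-\frac\kappa2\int g\ell .$$

The right side does not depend on $\mu$. Subtracting the case $\mu=m$ gives

$$\mathcal D(\mu|\phi)-\mathcal D(\mu|m)-\mathcal D(m|\phi)=\frac{\kappa^2}2\int(m-\mu)(\nu-a|\nabla S|^2).$$

In (6), $S$ is the maximizer for $m$ and a competitor for $\mu$. The right side is thus at least $\kappa^2[\mathcal F(m)-\mathcal F(\mu)]$, which proves (7).

*Convergence.* The divergence $\mathcal D(\mu|\phi)$ is convex in $\log\phi$, so (4) gives

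$$\mathcal D(\mu|\phi_{n+1})\le(1-\eta_n)\mathcal D(\mu|\phi_n)+\eta_n\mathcal D(\mu|m_n).\tag{A.3}$$

Let $G_n=\mathcal F(m_n)+\kappa^{-2}\mathcal D(m_n|\phi_n)$. The minimizing property of $m_{n+1}$, followed by (A.3) with $\mu=m_n$, yields

$$G_{n+1}\le\mathcal F(m_n)+\kappa^{-2}\mathcal D(m_n|\phi_{n+1})\le G_n .$$

Also, (7) and (A.3) give

$$\eta_k\kappa^2[G_k-\mathcal F(\mu)]\le\mathcal D(\mu|\phi_k)-\mathcal D(\mu|\phi_{k+1}).$$

Sum over $k\le n$ and use $\mathcal F(m_n)\le G_n\le G_k$. This proves (8), and convergence follows from $\inf\mathcal F=W$.

*Rate.* Under the additional hypotheses there is a ball $B\subset\Omega$ such that

$$\nu((1-\varepsilon)x+\varepsilon z)\le\nu(x)+C\varepsilon\qquad(x\in\Omega,\ z\in B,\ 0<\varepsilon\le\tfrac12).$$

For two media, take $B$ inside the faster one. Let $\varrho$ be a probability density that is the square of a smooth function supported in $B$, and let $\varrho_\varepsilon(y)=\varepsilon^{-d}\varrho(y/\varepsilon)$. Choose a transport flux with $\int\nu|j|\le W+\varepsilon$, and put

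$$j_1(y)=(1-\varepsilon)\int j(x)\varrho_\varepsilon(y-(1-\varepsilon)x)\,dx,\qquad\mu_1(y)=\int|j(x)|\varrho_\varepsilon(y-(1-\varepsilon)x)\,dx .$$

Then $|j_1|\le\mu_1$ and $\int\nu\mu_1\le W+C\varepsilon$. By Cauchy–Schwarz, $\int|\nabla\mu_1|^2/\mu_1\le C\varepsilon^{-2}$. Moreover,

$$\int j_1\cdot\nabla\zeta=\iint f(x)\,\zeta((1-\varepsilon)x+\varepsilon z)\,\varrho(z)\,dx\,dz .$$

Define $j_2$ by its action on vector fields $\xi$:

$$\int j_2\cdot\xi=-\int_0^\varepsilon\!\!\iint f(x)\,(z-x)\cdot\xi((1-t)x+tz)\,\varrho(z)\,dx\,dz\,dt .$$

Since $f$ is bounded, $|j_2|\le C_0\varepsilon$ for a constant $C_0>0$. By the fundamental theorem of calculus, $j_1+j_2$ is a transport flux.

Take $\mu=\mu_1+C_0\varepsilon\in\mathcal P$. As $|j_1+j_2|\le\mu$, we have $\mathcal F(\mu)\le\int\nu\mu\le W+C\varepsilon$. Also $\mathcal I(\mu|\phi_0)\le C\varepsilon^{-2}$ and $\mathcal B(\mu|\phi_0)\le C\log(1/\varepsilon)$. For $s_{n+1}\ge8$, inserting $\varepsilon=s_{n+1}^{-1/3}$ in (8) gives (9). For $s_{n+1}<8$, use $\mathcal F(m_n)\le G_0\le\mathcal F(\phi_0)$. ∎

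### Convergence under linear kinetics

*Proof of Theorem 2.* Constants depend only on $\Omega,\nu,f_\pm,\phi_0$ unless stated otherwise.

*Step 1: monotonicity.* Inequality (7) with $\mu=\phi$ gives $\mathcal F(m)\le\mathcal F(\phi)$. Convexity of $\mathcal F$ then gives $\mathcal F(\phi_{n+1})\le\mathcal F(\phi_n)$.

Consider any $\phi\in\mathcal P$ with $\mathcal F(\phi)\le\mathcal F(\phi_0)$. By (6) and Cauchy–Schwarz,

$$\frac{W^2}{2\mathcal F(\phi_0)}\le\int\nu\phi\le2\mathcal F(\phi_0).$$

Let $\bar\psi$ be the mean of $\psi$. Trudinger's inequality [21] states that $\int\exp\big(c_0(\psi-\bar\psi)^2/\|\nabla\psi\|_2^2\big)\le C$ on a planar Lipschitz domain, for some $c_0>0$. It implies

$$\int e^{4|\psi-\bar\psi|}\le Ce^{C\|\nabla\psi\|_2^2}.\tag{A.4}$$

With the mass bounds, this gives $|\bar\psi|\le C(1+\|\nabla\psi\|_2^2)$. Therefore

$$\Lambda:=1+\|\nabla\psi\|_2+\|\phi\|_4+\|1/\phi\|_4\le e^{C(1+\|\nabla\psi\|_2^2)}.\tag{A.5}$$

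In Steps 2–4, $O(x)$ denotes a quantity bounded in absolute value by $C\Lambda^Cx$. We assume $\kappa\le(C\Lambda^C)^{-1}$ with $C$ sufficiently large.

*Step 2: a supremum bound.* Let $z\in H^1\cap L^\infty$ have median $M$. Suppose $\int a\phi\nabla z\cdot\nabla\zeta\le\int h\zeta$ for all $0\le\zeta\in H^1\cap L^\infty$. We claim that

$$\sup z\le M+C\Lambda\|h\|_2.\tag{A.6}$$

For $t\ge M$, take $\zeta=(z-t)_+$ and let $w(t)=|\{z>t\}|\le|\Omega|/2$. The Sobolev–Poincaré and Hölder inequalities give

$$\|\zeta\|_8^2\le C\|\nabla\zeta\|_{8/5}^2\le C\|1/\phi\|_4\int\phi|\nabla\zeta|^2\le C\Lambda\|h\|_2\|\zeta\|_8\,w(t)^{3/8}.$$

Thus $w(t')\le A^8(t'-t)^{-8}w(t)^3$ for $t'>t\ge M$, with $A=C\Lambda\|h\|_2$. By Stampacchia's lemma [22], a nonnegative nonincreasing function with this property vanishes at $M+2^{3/2}A\,w(M)^{1/4}$. This proves (A.6).

*Step 3: the deposit is nearly a constant multiple of the field.* We show that

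$$\|\ell\|_\infty=O(\kappa),\qquad\operatorname{osc}\ell=O(\kappa^2),\qquad\|\nabla\ell\|_2=O(\kappa).\tag{A.7}$$

Rescale $u$ and $v$ to have a common median $U$. Testing the first equation of (2) with $\zeta/u$ gives, for $p=\log u$,

$$-\int a\phi\nabla p\cdot\nabla\zeta+\int\big(a\phi|\nabla p|^2+2\kappa f_+e^{-\ell}\big)\zeta=\int(\kappa^2\nu\phi+\kappa g)\zeta .$$

By (A.6) applied to $-p$, we get $\inf u\ge Ue^{-O(\kappa)}$. Taking $\zeta=1$ gives $\int\phi|\nabla p|^2=O(\kappa)$ and $\int f_+e^{-\ell}\le1+O(\kappa)$. The first of these bounds and Poincaré's inequality give $\|p-\log U\|_1=O(\sqrt\kappa)$. The same estimates hold for $v$. Jensen's inequality now yields

$$2\log U+O(\sqrt\kappa)=\int f_+\ell\ge-O(\kappa).$$

Hence $U\ge\frac12$ and $u,v\ge\frac14$.

Applying (A.6) to $u$ with $h=2\kappa f_+/v$, and likewise to $v$, gives $u,v=U(1+O(\kappa))$ uniformly. The identity $\int(\kappa\nu\phi+g)u=2\int f_+/v$ then forces $U=1+O(\kappa)$.

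Adding the two equations of (2) gives

$$-\nabla\!\cdot\!\big(a\phi\nabla(u+v)\big)=\kappa\Big(\frac{2f_+}v+\frac{2f_-}u-g(u+v)\Big)-\kappa^2\nu\phi(u+v).$$

The large parenthesis vanishes at $u=v=1$, so the right side is $O(\kappa^2)$ in $L^2$. By (A.6) for $\pm(u+v)$, we have $\operatorname{osc}(u+v)=O(\kappa^2)$. Since $uv=u+v-1+(u-1)(v-1)$, the first two bounds in (A.7) follow.

For the third, take $\zeta=\ell-\sup\ell$ in (A.2) and use $Q\ge0$:

$$\frac12\int a|\nabla\ell|^2\le\operatorname{osc}\ell\int P=O(\kappa^2).$$

*Step 4: one update.* Let $\phi'=(1-\eta)\phi+\eta m=\phi e^{q(\ell)}$, where $q(t)=\log(1-\eta+\eta e^t)$. We have $q(0)=0$, $q'(0)=\eta$ and $0<q'\le1$, and $0\le q''\le3\eta$ on $[-1,1]$. Put $\vartheta=q'(\ell)$ and $\vartheta_0=\inf\vartheta$. By (A.7),

$$\vartheta_0=\eta+O(\eta\kappa),\qquad\vartheta-\vartheta_0=O(\eta\kappa^2),\qquad q(\ell)=\eta\ell+O(\eta\kappa^2).$$

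Fix $\mu\in\mathcal P$. In this step, prefactors may depend on $\mu$, but powers of $\Lambda$ do not. Let $X=\nabla\log(\mu/\phi)$ and $Y=\nabla\ell$. Then $\nabla\log(\mu/\phi')=X-\vartheta Y$, and convexity gives

$$|X-\vartheta Y|^2-|X|^2\le\vartheta\big(|X-Y|^2-|X|^2\big).$$

Since $\int(2|X||Y|+|Y|^2)=O(\kappa)$, replacing $\vartheta$ by $\vartheta_0$ yields

$$\mathcal I(\mu|\phi')-\mathcal I(\mu|\phi)\le\vartheta_0[\mathcal I(\mu|m)-\mathcal I(\mu|\phi)]+O(\eta\kappa^3).$$

For $\|y\|_\infty\le1$, Taylor expansion gives

$$\mathcal B(\mu|\phi e^y)-\mathcal B(\mu|\phi)=\frac12\int g(1-\mu/\phi)\,y+O(\|y\|_\infty^2).$$

Using this with $y=q(\ell)$ and with $y=\ell$, we obtain

$$\mathcal B(\mu|\phi')-\mathcal B(\mu|\phi)=\vartheta_0[\mathcal B(\mu|m)-\mathcal B(\mu|\phi)]+O(\eta\kappa^2).$$

The first form of (6) gives $\mathcal F(\phi)\le e^{\|\ell\|_\infty}\mathcal F(m)$, so $\mathcal F(m)=\mathcal F(\phi)+O(\kappa)$. Now combine these estimates with (7). There is $\gamma\ge1$, independent of $\mu$ and $\eta$, such that $\gamma\Lambda^\gamma\kappa\le1$ implies

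$$\mathcal D_\kappa(\mu|\phi')\le\mathcal D_\kappa(\mu|\phi)-\eta\kappa^2[\mathcal F(\phi)-\mathcal F(\mu)]+C_\mu\Lambda^\gamma\eta\kappa^3.\tag{A.8}$$

*Step 5: iteration.* Let $\mathbf 1$ be the constant field, and let $\Lambda_k$ be the value of $\Lambda$ for $\phi_k$. We prove by induction on $k\le n$ that

$$\mathcal D_{\kappa_k}(\mathbf 1|\phi_k)\le\mathcal D_1(\mathbf 1|\phi_0)+(\mathcal F(\mathbf 1)+1)s_k.\tag{A.9}$$

This holds for $k=0$, since $\kappa_0\le1$. Suppose it holds for some $k<n$. Its left side controls $\|\nabla\log\phi_k\|_2^2$, so (A.5) gives $\Lambda_k\le e^{c_1(1+s_k)}$. The constant $c_1$ is independent of $k$ and of both parameter sequences.

Set $c=\gamma c_1+1+\log\max(\gamma,C_{\mathbf 1})$. The hypothesis on $\kappa_k$ then gives

$$\max(\gamma,C_{\mathbf 1})\,\Lambda_k^\gamma\kappa_k\le e^{-s_k}.$$

So (A.8) applies with $\mu=\mathbf 1$, and its last term is at most $\eta_k\kappa_k^2$. Because $\mathcal D_{\kappa_{k+1}}\le\mathcal D_{\kappa_k}$, this proves (A.9) for $k+1$.

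Now sum (A.8) over $k<n$ for a general $\mu$. Since $s_{k+1}-s_k\le1$, the errors total at most $C_\mu\sum_k(s_{k+1}-s_k)e^{-s_k}\le3C_\mu$. Monotonicity of $\mathcal F(\phi_k)$ gives (10) with

$$E(s)=\inf_{\mu\in\mathcal P}\Big[\mathcal F(\mu)-W+\frac{\mathcal D_1(\mu|\phi_0)+3C_\mu}{s}\Big].$$

This function tends to zero because $\inf\mathcal F=W$.

In case (i), $s_n\to\infty$ and $s_n\le\kappa_0^2(1+\log(n+1))$. The hypothesis therefore holds for all $n$ once $c\kappa_0^2\le\frac12$ and $\kappa_0\le e^{-c-1/2}$. In case (ii), apply (10) at the first $n$ with $s_n>c^{-1}\log\kappa^{-1}-1$, and then use monotonicity. ∎

### Failure away from the critical gain

*Proof of Theorem 3.* (i) Let $A_n=\frac14\int a|\nabla\log\phi_n|^2$. Identity (A.2) with $\zeta=1$ gives

$$A_{n+1}+\kappa\int\frac g{\phi_{n+1}}\le\alpha^2A_n+\kappa\int\frac g{\phi_n}+\kappa^2\int\nu .$$

Summing shows that $(1-\alpha^2)\sum_{k=1}^nA_k\le C(1+n)$, so $A_n$ is bounded along a subsequence. There, (A.4) gives $\int\phi_n\int\phi_n^{-1}\le C$. By Cauchy–Schwarz,

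$$\int_K\phi_n\ge\frac{|K|^2}{\int\phi_n^{-1}}\ge c|K|^2\int\phi_n .$$

If $\mathcal T\neq\overline\Omega$, take a closed ball $K\subset\Omega\setminus\mathcal T$. By the Proposition, $\mathcal F(m_n)\to W$ would force $\int\nu m_n\to W>0$ and $\int_Km_n\to0$. Since $m_n=\phi_{n+1}$, this contradicts the last display.

(ii) On the unit square, let $S=t(\cos\pi x_1+\cos\pi x_2)$, whose normal derivative vanishes. Consider the Neumann operator

$$-\frac{\alpha-1}{\alpha+1}\Delta+\kappa^2|\nabla S|^2 .$$

Its lowest eigenvalue is continuous in $t$ and vanishes at $t=0$. It tends to infinity with $t$, by Rellich compactness and the fact that $\nabla S\ne0$ a.e. Choose $t>0$ so that it equals $\kappa^2$. Let $h>0$ be the ground state, which is smooth up to the boundary by reflection.

Put $\phi=h^{2/(1+\alpha)}$, and let $f_\pm$ be the positive and negative parts of $\nabla\cdot(\phi\nabla S)$. Their integrals are equal and nonzero, so we can scale $h$ to make both equal to $1$.

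With $m=\phi$ and $\ell=(1-\alpha)\psi$, identity (A.1) holds by construction. Identity (A.2) reduces to

$$\frac{\alpha-1}{\alpha+1}\frac{\Delta h}h+\kappa^2(1-|\nabla S|^2)=0,$$

which is the eigenvalue equation. Hence $u=e^{\ell/2-\kappa S}$ and $v=e^{\ell/2+\kappa S}$ solve (2), and $\phi$ is stationary by Lemma 1.

If its flux satisfied $\int|j|=W=\int j\cdot\nabla V$, then $\nabla V=\nabla S/|\nabla S|$ a.e. But inside the square the curl of this unit field is a nowhere vanishing multiple of $\cos\pi x_1-\cos\pi x_2$, so the field is not a gradient. Therefore $\int|j|>W$. ∎
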